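# Sharp Poisson bounds for Fitch lengths from the probabilities of constant patterns

Claude

*Autonomous unpublished manuscript*

**Abstract:** A site that evolves on a phylogenetic tree has a random Fitch length. The "Bealey Theorem" of Steel, Hendy and Penny bounds the tail of this length for the symmetric 2-color model on a fully resolved tree. We strengthen and extend it. For every group-based model in which a site is constant with probability $P[0]>0$, the Fitch length is stochastically dominated by a Poisson variable with mean $-\ln P[0]$. For an arbitrary Markov model in which each constant pattern has positive probability, we obtain a Poisson tail bound valid for all $k\ge\lambda+1$. Here the mean $\lambda$ is computed from the constant patterns and the color frequencies at one leaf. Both bounds are attained in the limit of large trees. We also extend the four-taxon consistency of maximum parsimony under a molecular clock to all irreducible rate matrices with a transitive symmetry group. We show that this consistency can fail for a reversible model with many colors.

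## 1 Introduction

When aligned sequences are fitted to a tree, each site requires some least number of substitutions, its Fitch length. If the sites evolve alike and many of them are constant, then few should have a large Fitch length. A quantitative form of this statement, free of the unknown edge parameters, gives a check on whether the sites do evolve alike.

Steel, Hendy and Penny [10] surveyed the inversion of Markov models on trees, and used Hadamard conjugation to prove two new theorems about parsimony. One of them, the Bealey Theorem [10, Theorem 11], is a statement of the kind just described. Let $P[k]$ and $P^*[k]$ be the probabilities that the Fitch length on the generating tree is exactly $k$ and at least $k$, respectively. For the symmetric 2-color (Neyman) model on a fully resolved tree, they showed that

$$P^*[k]\le P[1]\sum_{j\ge k}\frac{\mu^{j-1}}{j!},\qquad \mu=\frac{P[1]}{P[0]^2}. \tag{1}$$

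Lockhart et al. [7] applied this to the detection of invariable sites.

We know of no later improvement of (1). The nearest general tools are inequalities for disjointly occurring events, which apply to the Neyman model through Menger's theorem. Reimer's inequality [8] gives the geometric bound $(1-P[0])^k$. The results of Baron and Kahn [1] give Poisson-type decay, with a parameter that is a sum over all pairs of leaves.

Our main results are in section 2. Theorem 1 gives a Poisson bound without any symmetry assumption, for any number of colors and any vertex degrees, provided each constant pattern has positive probability. Theorem 2 treats models with a transitive symmetry group, which include the Neyman model and Kimura's 3ST model. For these, if $P[0]>0$, then for every $k\ge1$,

$$P^*[k]\le P[0]\sum_{j\ge k}\frac{(-\ln P[0])^j}{j!}. \tag{2}$$

The right side of (2) is at most $P[0]^{k-1}$ times that of (1), and by Theorem 3 it is the best possible bound in terms of $P[0]$. For example, when $P[0]=e^{-2}$ and $k=8$, the bound (1) exceeds $10^4$, while (2) is below $0.0012$.

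Section 3 gives a consequence for invariable sites. It then takes up the other parsimony theorem of [10], on consistency for four taxa under a molecular clock.

### 1.1 Formulation

**Trees and patterns.** Let $T$ be a phylogenetic tree with at least three leaves and with $N$ edges. Every non-leaf vertex has degree at least 3. Let $C$ be a set of $c\ge2$ colors. Root $T$ at a vertex, or at a new vertex subdividing an edge. The root receives a random color, and colors pass along each edge $e$ according to a stochastic matrix $M(e)$, with the usual Markov property. We write $\chi(v)$ for the color of $v$.

The *Fitch length* $L$ is the least number of edges of $T$ with differently colored ends, over all vertex colorations that agree with $\chi$ on the leaves. Thus $P[k]=\mathbb P[L=k]$ and $P^*[k]=\mathbb P[L\ge k]$.

**Moving the root.** A root of degree 2 can be suppressed, and the process can be rooted at any leaf $r$, without changing the law of $\chi$ on $T$. One applies Bayes' rule along the path from the old root to $r$. Rows belonging to colors of probability zero may be chosen arbitrarily.

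### 1.2 Sums of Bernoulli variables

Write $X\preceq Y$ if $\mathbb P[X\ge k]\le\mathbb P[Y\ge k]$ for all $k$. This order is preserved by mixing and by adding independent variables. The symbols $\mathrm{Ber}(p)$, $\mathrm{Bin}(d,p)$ and $\mathrm{Po}(\lambda)$ denote Bernoulli, binomial and Poisson variables, independent of any other terms in the same sum. Put $\Psi_k(\lambda)=\mathbb P[\mathrm{Po}(\lambda)\ge k]$.

Let $Y$ be a sum of independent variables $\mathrm{Ber}(1-a_i)$, $i=1,\dots,d$. We use three known facts; see [12, Theorems 2.1 and 2.4] for the first and third.

**(B1)** (Boland, Singh and Cukic [2].) If $0\le\sigma\le1$ and $\prod a_i\ge\sigma^d$, then $Y\preceq\mathrm{Bin}(d,1-\sigma)$.

**(B2)** If $\mathbb P[Y=0]\ge e^{-\lambda}$, then $Y\preceq\mathrm{Po}(\lambda)$. This holds because $\mathrm{Ber}(1-a)\preceq\mathrm{Po}(-\ln a)$.

**(B3)** (Hoeffding [5].) For integers $k\ge\mathbb EY+1$, we have $\mathbb P[Y\ge k]\le\mathbb P[\mathrm{Bin}(d,\mathbb EY/d)\ge k]$. Adjoining zero summands and letting $d\to\infty$ gives $\mathbb P[Y\ge k]\le\Psi_k(\lambda)$ whenever $\mathbb EY\le\lambda\le k-1$.

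Two further comparisons will handle a single vertex of the tree. Let $d\ge2$, and let $U_1,\dots,U_d$ be independent and uniform on $[0,1]$. For $a\in[0,1]^d$ put

$$B(a)=\sum_{i=1}^d\mathbf 1[U_i>a_i],$$

using the same $U_i$ for every $a$. The first lemma replaces one coordinate at a time, a device familiar from proofs of disjoint occurrence inequalities (see [1]).

**Lemma 1** *Let $X_1,\dots,X_d$ be integer-valued variables, independent of each other and of the $U_i$. Let $(A_i,A_i')$, $i=1,\dots,d$, be independent pairs of integer-valued variables with*

$$A_i\preceq X_i+\mathrm{Ber}(1-a_i),\qquad A_i'\preceq X_i+\mathrm{Ber}(1-b_i).$$

*Then, whatever the dependence within each pair,*

$$\min\Big(\sum A_i,\ 1+\sum A_i'\Big)\preceq\sum X_i+\min\big(B(a),\,1+B(b)\big).$$

**Proof** Take the pairs independent of the $X_i$ and $U_i$. For $i=1,\dots,d$ in turn, replace $(A_i,A_i')$ by

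$$(\tilde A_i,\tilde A_i')=\big(X_i+\mathbf 1[U_i>a_i],\ X_i+\mathbf 1[U_i>b_i]\big).$$

At step $i$, condition on the other pairs. The minimum then has the form $\min(A_i+x,A_i'+y)$, with $x,y$ fixed integers.

The difference $\tilde A_i-\tilde A_i'$ either always lies in $\{0,1\}$ or always lies in $\{0,-1\}$. So its sum with the integer $x-y$ cannot take both a positive and a negative value. Hence $\min(\tilde A_i+x,\tilde A_i'+y)$ is identically equal to one of its two arguments. That argument dominates the corresponding old argument, and therefore dominates the old minimum. □

**Lemma 2** *Let $0<\sigma\le1$ and $0\le g\le1$, and suppose $\prod a_i\ge g\sigma^d$.*

*(1) If $\prod b_i\ge\sigma^d$, then $\min(B(a),1+B(b))\preceq\mathrm{Bin}(d,1-\sigma)+\mathrm{Ber}(1-g)$.*

*(2) In any case, $B(a)\preceq d-1+\mathrm{Ber}((1-\sigma)^d)+\mathrm{Ber}(1-g)$.*

**Proof** (1) If $\prod a_i\ge\sigma^d$, apply (B1). Otherwise, by continuity, choose $a_i^*\in[a_i,\max(a_i,b_i)]$ with $\prod a_i^*=\sigma^d$.

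Condition on all the indicators $\mathbf 1[U_i>a_i^*]$ and $\mathbf 1[U_i>b_i]$. The $U_i$ remain independent. The $i$th terms of $B(a)$ and $B(a^*)$ can differ only if $a_i<a_i^*\le b_i$ and $U_i\le a_i^*$. In that case $U_i$ is conditionally uniform on $[0,a_i^*]$, and the two terms agree with probability $a_i/a_i^*$. So $B(a)=B(a^*)$ with conditional probability at least $\prod(a_i/a_i^*)\ge g$.

The events $E=\{B(b)\le k-1\}$ and $F=\{B(a^*)\le k\}$ are determined by the conditioning. Therefore

$$\mathbb P\big[\min(B(a),1+B(b))\le k\big]\ge\mathbb P[E]+g\,\mathbb P[F\setminus E]\ge(1-g)\mathbb P[E]+g\,\mathbb P[F].$$

By (B1), applied to $b$ and to $a^*$, this is at least $\mathbb P[\mathrm{Bin}(d,1-\sigma)+\mathrm{Ber}(1-g)\le k]$.

(2) Let $h(x)=1-(1-x^{1/d})^d$. Then $h(0)=0$ and $h'(x)=(x^{-1/d}-1)^{d-1}$, so $h$ is increasing and concave on $[0,1]$. By (B1),

$$\mathbb P[B(a)\le d-1]\ge h(g\sigma^d)\ge g\,h(\sigma^d)=g\big(1-(1-\sigma)^d\big).$$

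This is the only comparison needed, since $B(a)\le d$ and the proposed bound is at least $d-1$. □

## 2 Varieties of Models and their Bounds

We first impose no structure on the transition matrices. We then add a symmetry assumption, under which the same construction gives more.

### 2.1 The general model

Our only assumption here is:

**(P)** For each $\alpha\in C$, the pattern giving color $\alpha$ to every leaf has positive probability.

Fix any leaf $r$, and put

$$\theta_\alpha=\frac{\mathbb P[\text{every leaf has color }\alpha]}{\mathbb P[\chi(r)=\alpha]},\qquad \lambda=-\sum_{\alpha\in C}\ln\theta_\alpha. \tag{3}$$

These quantities can be estimated from sequences without knowing the tree.

**Theorem 1** *Under any Markov model on $T$ satisfying (P), there is a sum $Y$ of $N$ independent Bernoulli variables such that $L\preceq Y$ and $\mathbb EY\le\lambda$. Consequently $\mathbb EL\le\lambda$, and*

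$$P^*[k]\le e^{-\lambda}\sum_{j\ge k}\frac{\lambda^j}{j!}\qquad\text{for every integer }k\ge\lambda+1.$$

**Proof** The consequences follow from the first assertion and (B3). Root the process at $r$, and let $w$ be the neighbor of $r$. For $v\ne r$, let $T_v$ be the subtree consisting of $v$ and its descendants, and let $M_v$ be the transition matrix on the edge above $v$.

*Step 1: two recursions.* Let $K_v(\alpha)$ be the least number of changes on $T_v$ and the edge above it, when the leaves of $T_v$ keep their colors and the parent of $v$ is assigned color $\alpha$. Thus $L=K_w(\chi(r))$. At a leaf, $K_v(\alpha)=\mathbf 1[\chi(v)\ne\alpha]$. If $v$ has children $v_1,\dots,v_d$, where $d\ge2$, the standard parsimony recursion [9] is

$$K_v(\alpha)=\min_{\gamma\in C}\Big(\mathbf 1[\gamma\ne\alpha]+\sum_iK_{v_i}(\gamma)\Big). \tag{4}$$

Let $f_v(\beta,\alpha)$ be the probability that all leaves of $T_v$ receive color $\alpha$, when the process on $T_v$ starts from color $\beta$. Define

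$$m_v(\alpha)=\max_\beta f_v(\beta,\alpha),\qquad g_v(\beta,\alpha)=\frac{f_v(\beta,\alpha)}{m_v(\alpha)}.$$

By (P), $m_v(\alpha)>0$. The matrix $g_v$ has entries in $[0,1]$ and has a 1 in every column. At a leaf it is the identity matrix. At a non-leaf vertex put

$$a_i(\beta,\alpha)=\sum_\delta M_{v_i}(\beta,\delta)\,g_{v_i}(\delta,\alpha),\qquad s_v(\alpha)=\frac{m_v(\alpha)}{\prod_i m_{v_i}(\alpha)}.$$

The likelihood recursion [3] then reads

$$\prod_{i=1}^d a_i(\beta,\alpha)=s_v(\alpha)\,g_v(\beta,\alpha). \tag{5}$$

Maximizing over $\beta$ shows that $0<s_v(\alpha)\le1$.

Call a non-leaf vertex $v$ *regular* if every row of $g_v$ contains a 1, and *exceptional* otherwise. Let $\sigma_v=\min_\alpha s_v(\alpha)^{1/d}$, and take independent variables

$$W_v=\begin{cases}\mathrm{Bin}(d,1-\sigma_v)&\text{if $v$ is regular,}\\ d-1+\mathrm{Ber}((1-\sigma_v)^d)&\text{if $v$ is exceptional.}\end{cases}$$

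Each $W_v$ is a sum of $d$ independent Bernoulli variables, some possibly constant. Let $X_v$ be the sum of $W_u$ over the non-leaf vertices $u$ in $T_v$.

*Step 2: domination.* We claim that, for all $\alpha$ and $\beta$, when the process on $T_v$ starts from $\beta$,

$$K_v(\alpha)\preceq X_v+\mathrm{Ber}\big(1-g_v(\beta,\alpha)\big). \tag{6}$$

At a leaf this is an equality. Suppose it holds at the children of $v$, and start the process from $\beta$ at $v$. The vectors $K_{v_i}(\cdot)$ are independent. Averaging (6) over the color of $v_i$ gives, for every $\alpha$,

$$K_{v_i}(\alpha)\preceq X_{v_i}+\mathrm{Ber}\big(1-a_i(\beta,\alpha)\big).$$

Also, by (5), $\prod_i a_i(\beta,\alpha)\ge g_v(\beta,\alpha)\sigma_v^d$.

If $v$ is regular, choose $\gamma$ with $g_v(\beta,\gamma)=1$. Then $\prod_i a_i(\beta,\gamma)\ge\sigma_v^d$, and (4) gives

$$K_v(\alpha)\le\min\Big(\sum_iK_{v_i}(\alpha),\ 1+\sum_iK_{v_i}(\gamma)\Big).$$

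Lemma 1 and Lemma 2(1) now give (6). If $v$ is exceptional, (6) follows from $K_v(\alpha)\le\sum_iK_{v_i}(\alpha)$ and Lemma 2(2). This proves the claim.

For the edge from $r$ to $w$, put

$$z_\alpha=\sum_\beta M_w(\alpha,\beta)\,g_w(\beta,\alpha)=\frac{\theta_\alpha}{m_w(\alpha)}\in(0,1].$$

Given $\chi(r)=\alpha$, (6) yields $L\preceq X_w+\mathrm{Ber}(1-z_\alpha)$. Hence

$$L\preceq Y:=X_w+\mathrm{Ber}\big(1-\min_\alpha z_\alpha\big), \tag{7}$$

and $Y$ has one Bernoulli summand for each edge of $T$.

*Step 3: the mean of $Y$.* Let $D_v=-\sum_\gamma\ln s_v(\gamma)$. At an exceptional vertex $\mathbb EW_v$ can exceed $D_v$. We show that any such excess is covered by savings lower in the tree.

In each row of $g_v$ take the second largest entry, counting multiplicity, and let $\kappa_v$ be the greatest of these numbers. At a leaf, $\kappa_v=0$. We prove that at each non-leaf vertex

$$\mathbb EW_v+\kappa_v\le D_v+\sum_i\kappa_{v_i}. \tag{8}$$

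There are colors $\beta$ and $\alpha\ne\alpha'$ with $g_v(\beta,\alpha)=\kappa_v$ and $g_v(\beta,\alpha')=1$. For regular $v$, take a row attaining $\kappa_v$. For exceptional $v$, all $c$ columns contain a 1 but at most $c-1$ rows do. So some row contains two 1s, and $\kappa_v=1$.

Put

$$t_\gamma=1-s_v(\gamma)^{1/d},\qquad \tau=\sum_\gamma t_\gamma,\qquad p=\max_\gamma t_\gamma=1-\sigma_v,\qquad x=\kappa_v^{1/d}.$$

Two entries in one row of $g_{v_i}$ sum to at most $1+\kappa_{v_i}$. Averaging over rows gives $a_i(\beta,\alpha)+a_i(\beta,\alpha')\le1+\kappa_{v_i}$. By (5) and the inequality of arithmetic and geometric means,

$$x(1-t_\alpha)+(1-t_{\alpha'})\le\frac1d\sum_i\big(a_i(\beta,\alpha)+a_i(\beta,\alpha')\big)\le1+\frac1d\sum_i\kappa_{v_i}.$$

Thus $\sum_i\kappa_{v_i}\ge d\max(x-\tau,0)$. Since $-\ln(1-t)\ge t+t^2/2$, we also have $D_v\ge d(\tau+p^2/2)$. Adding these, and using $\tau\ge p$,

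$$D_v+\sum_i\kappa_{v_i}\ge d\big(\max(x,p)+p^2/2\big). \tag{9}$$

If $v$ is regular, then $\mathbb EW_v=dp$. For $x,p\in[0,1]$ we have $x^2\le p^2+2\max(x-p,0)$. So the right side of (9) is at least

$$dp+dx^2/2\ge dp+x^d=\mathbb EW_v+\kappa_v.$$

If $v$ is exceptional, then $x=1$, and the right side of (9) equals

$$d+dp^2/2\ge d+p^d=\mathbb EW_v+\kappa_v.$$

This proves (8).

Now sum (8) over the non-leaf vertices. The $\kappa$ terms cancel, apart from $\kappa_w\ge0$ on the left. Moreover $\prod_vs_v(\alpha)=m_w(\alpha)$. Hence $\mathbb EX_w\le-\sum_\alpha\ln m_w(\alpha)$. Finally $1-\min_\alpha z_\alpha\le-\sum_\alpha\ln z_\alpha$, and so

$$\mathbb EY\le-\sum_\alpha\ln\big(m_w(\alpha)z_\alpha\big)=\lambda.\qquad\square$$

**Remark** If every non-leaf vertex is regular, then

$$\mathbb P[Y=0]=\min_\alpha z_\alpha\cdot\prod_v\min_\alpha s_v(\alpha)\ \ge\ \prod_\alpha\theta_\alpha. \tag{10}$$

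By (B2), the bound $P^*[k]\le\Psi_k(\lambda)$ then holds for every $k$. This happens whenever $f_v(\cdot,\alpha)$ is maximized at $\alpha$, for all $v$ and $\alpha$. Here are two instances.

(1) There are two colors and every $M_v$ has nonnegative determinant. The nonnegative functions maximized at $\alpha$ are then closed under the $M_v$ and under pointwise products.

(2) The model is a stationary Tamura–Nei model [11] whose transition parameters are at least its transversion parameter. Let $\{\alpha,\alpha'\}$ and $\{\beta,\beta'\}$ be the purine and pyrimidine classes, in either order. Consider the functions with $f(\alpha)\ge f(\alpha')\ge f(\beta)=f(\beta')\ge0$. They include the indicator of $\alpha$ and are closed under products. They are also closed under equilibrium-weighted averaging within one class or over all colors. Each transition matrix is a convex combination of the identity and products of these averaging operators.

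### 2.2 Group-based and other transitive models

We now assume:

**(G)** Some group $G$ of permutations acts transitively on $C$, and $M(e)(\phi\alpha,\phi\beta)=M(e)(\alpha,\beta)$ for all edges $e$, colors $\alpha,\beta$, and $\phi\in G$.

In a group-based model, $C$ is a group and $M(e)(\alpha,\beta)=h_e(\alpha^{-1}\beta)$. Left multiplication shows that (G) holds. The group need not be abelian, and the distributions $h_e$ are unrestricted.

**Theorem 2** *Assume (G), with any root distribution, and suppose $P[0]>0$. Put $\lambda_0=-\ln P[0]$. Then*

$$L\preceq\mathrm{Bin}\big(N,\,1-P[0]^{1/N}\big)\preceq\mathrm{Po}(\lambda_0).$$

*In particular $\mathbb EL\le\lambda_0$ and $P[1]\ge\lambda_0P[0]$, and for every $k\ge1$,*

$$P^*[k]\le P[0]\sum_{j\ge k}\frac{\lambda_0^j}{j!}\le P[1]\sum_{j\ge k}\frac{(P[1]/P[0])^{j-1}}{j!}. \tag{11}$$

**Proof** Permuting the colors does not change $L$. By (G), the law of $L$ is therefore the same for every root color, and we may take the root distribution to be uniform. The joint law of the vertex colors is then $G$-invariant, with uniform marginals. So (G) still holds after re-rooting at $r$, and $\theta_\alpha=P[0]$ for all $\alpha$. In particular, (P) holds.

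In the proof of Theorem 1 we now have $f_v(\phi\beta,\phi\alpha)=f_v(\beta,\alpha)$ for $\phi\in G$. By transitivity, $m_v(\alpha)$, $s_v(\alpha)$ and $z_\alpha$ do not depend on $\alpha$, and every row of $g_v$ contains a 1. Thus every non-leaf vertex is regular, and the equality in (10) becomes

$$\mathbb P[Y=0]=z_\alpha m_w(\alpha)=P[0].$$

The two dominations follow from (7), (B1) and (B2).

Comparing the probabilities of a value at most 1 gives $P[0]+P[1]\ge P[0](1+\lambda_0)$. So $\lambda_0\le P[1]/P[0]$, and the second inequality in (11) holds term by term. □

Since $P[1]/P[0]=\mu P[0]$, the last expression in (11) is at most $P[0]^{k-1}$ times the right side of (1).

### 2.3 Optimality of the bounds

**Theorem 3** *Fix $c\ge2$ and $y>0$.*

*(1) There is a sequence of group-based models with $c$ colors on fully resolved trees, each with $\lambda_0=y$, for which $\mathbb EL\to y$ and $P^*[k]\to\Psi_k(y)$ for every $k$.*

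*(2) The same limits hold for a sequence of Markov models with $c$ colors on fully resolved trees, each satisfying (P) with $\lambda=y$.*

*(3) There is a 2-color model on five leaves, satisfying (P), with $P^*[2]>\Psi_2(\lambda)$. Thus the restriction on $k$ in Theorem 1 cannot simply be omitted.*

**Proof** (1) Take a fully resolved tree whose leaves are $r$ together with $m\ge2$ cherries (pairs of leaves with a common neighbor). Mark one pendant edge in each cherry. On a marked edge let the color change with probability $p=1-e^{-y/m}$, to a uniformly chosen other color. Put the identity matrix on all other edges.

A cherry with two colors forces a change on one of its own edges. So $L$ equals the number of marked edges on which a change occurs. Thus $L$ has law $\mathrm{Bin}(m,p)$ and $P[0]=e^{-y}$. Let $m\to\infty$.

(2) Use the same construction, but allow only one specified color $\alpha$ to change. Give $\alpha$ probability $1-1/m$ at the root, and share the remainder equally among the other colors. Then $\theta_\alpha=e^{-y}$, and $\theta_\gamma=1$ for $\gamma\ne\alpha$. Given root color $\alpha$, the law of $L$ is again $\mathrm{Bin}(m,p)$, and otherwise $L=0$.

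(3) Use colors 0 and 1. Let $w$ be adjacent to the root leaf $r$ and to the parents of two cherries, both of which copy the color of $w$. Let $\mathbb P[\chi(r)=1]=\varepsilon$. On the edge from $r$ to $w$, color 0 changes with probability $\varepsilon$, and color 1 never changes.

A cherry whose parent has color 0 receives the colors $(0,1)$. A cherry whose parent has color 1 receives independent uniform colors. Then $\theta_0=\varepsilon/16$ and $\theta_1=1/16$.

Since $\chi(w)=0$ forces $L\ge2$, we have $1-P^*[2]\le2\varepsilon$. On the other hand,

$$1-\Psi_2(\lambda)=\frac{\varepsilon}{256}\Big(1+\ln\frac{256}{\varepsilon}\Big),$$

which exceeds $2\varepsilon$ when $\varepsilon$ is small enough. □

## 3 Applications and Further Results

### 3.1 A lower bound for the proportion of invariable sites

Suppose a site is invariable with probability $\eta<1$, and otherwise evolves on $T$ under a model satisfying (G), with $0<P[0]<1$. Let $x$ be the overall probability of a constant site. Let $\ell$ be the least expected Fitch length of a site, over all phylogenetic trees on the given leaves. Both $x$ and $\ell$ are determined by the pattern probabilities, without knowledge of $T$.

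**Theorem 4** *Under these assumptions,*

$$\ell\le(1-\eta)\ln\frac{1-\eta}{x-\eta}.$$

*For fixed $x$, the right side is strictly increasing in $\eta\in[0,x)$. It therefore gives a positive lower bound for $\eta$ whenever $\ell>-\ln x$.*

**Proof** We have $P[0]=(x-\eta)/(1-\eta)$. By Theorem 2, the expected Fitch length on $T$ is at most $-(1-\eta)\ln P[0]$, and $\ell$ is no larger. The derivative of the right side with respect to $\eta$ is $u-\ln(1+u)>0$, where $u=(1-x)/(x-\eta)$. □

### 3.2 Maximum parsimony on four taxa with a molecular clock

Hendy and Penny [4] proved that maximum parsimony is consistent on four taxa under the Neyman model with a molecular clock. This was extended to Kimura's 3ST model in [10, Theorem 10]. We show, independently of section 2, that transitive symmetry suffices here too, and that reversibility does not.

Take a rooted binary tree on four leaves with positive edge lengths $t_e$, and with all leaves equidistant from the root. Let $M(e)=\exp(t_eR)$, where $R$ is an irreducible rate matrix. The root has the equilibrium distribution $\pi$, and sites evolve independently and identically.

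**Theorem 5** *(1) If $R$ is invariant under a transitive group of permutations of $C$, then maximum parsimony is consistent on every such tree.*

*(2) There are a reversible $R$, on a sufficiently large finite set of colors, and such a tree, for which both incorrect resolved trees have smaller expected length than the true tree.*

**Proof** Label the leaves so that 1 and 2 have a common parent $v$, and write $\chi_i=\chi(i)$. Only patterns with two colors, each occurring twice, distinguish the three resolved trees. So the expected length of $13|24$ minus that of $12|34$ is

$$\Delta=\mathbb P[\chi_1=\chi_2,\ \chi_3=\chi_4]-\mathbb P[\chi_1=\chi_3,\ \chi_2=\chi_4].$$

Leaves 1 and 2 are exchangeable, so the same difference applies to $14|23$. By the law of large numbers, parsimony is consistent if $\Delta>0$ and inconsistent if $\Delta<0$. Let $t$ be the height of $v$, and let $a_y$ be row $y$ of the positive invertible matrix $A=\exp(tR)$.

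(1) Suppose first that the root separates $\{1,2\}$ from $\{3,4\}$, and condition on its color. The joint law of $(\chi_1,\chi_2)$ is a matrix $F=A^{\mathsf T}DA$, where $D$ is diagonal with positive diagonal entries. So $F$ is positive definite, and so is the corresponding matrix $F'$ for $(\chi_3,\chi_4)$. The conditional value of $\Delta$ is

$$\operatorname{tr}F\operatorname{tr}F'-\operatorname{tr}(FF').$$

This is positive, because the largest eigenvalue of $F$ is less than $\operatorname{tr}F$.

Otherwise we may suppose that $v$ and leaf 3 have a common parent $u$. Condition on $\chi(u)$ and on $\chi_4=z$. Let $\nu$ be the resulting law of $\chi(v)$, which is positive. By the clock, $\chi_3$ has law $\sum_{y'}\nu_{y'}a_{y'}$. By transitivity, all rows $a_y$ have the same Euclidean norm. The conditional value of $\Delta$ is therefore

$$\sum_{y,y'}\nu_y\nu_{y'}\big(|a_y|^2a_{y'}(z)-\langle a_y,a_{y'}\rangle a_y(z)\big)=\frac12\sum_{y,y'}\nu_y\nu_{y'}\,|a_y-a_{y'}|^2a_y(z)>0.$$

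(2) Use the second tree shape, with $u$ at height $3t/2$. Let $b_y$ be row $y$ of $\exp(2tR)$. As the height of the root tends to infinity, $\chi_4$ becomes independent of the other leaves. For reversible $R$ we may re-root at $v$, and so $\Delta$ tends to

$$\Delta_\infty=\sum_y\pi_y\big(|a_y|^2\langle b_y,\pi\rangle-\langle a_y,b_y\rangle\langle a_y,\pi\rangle\big). \tag{12}$$

It suffices to make this negative.

Take an orthonormal basis $\varphi_1,\varphi_2,\varphi_3$ of $\mathbb R^3$, with $\varphi_1$ and $\varphi_2$ positive multiples of $(1,2,3)$ and $(4,-5,2)$. With squares taken entrywise, $\langle\varphi_1^2,\varphi_2\rangle>0$ and $\langle\varphi_2,\mathbf 1\rangle>0$. Put

$$Q=-HI+\varphi_1\varphi_1^{\mathsf T}-\delta\varphi_3\varphi_3^{\mathsf T}.$$

Choose $\delta>0$ small enough that the off-diagonal entries are positive. Choose $H$ large enough that the row sums, written $-k_1,-k_2,-k_3$, are negative. The eigenvalues $x_1>x_2>x_3$ of $\exp(tQ)$ belong to $\varphi_1,\varphi_2,\varphi_3$, and both $x_2/x_1$ and $x_3/x_2$ tend to 0 as $t\to\infty$.

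Let $\hat a_y$ and $\hat b_y$ be the rows of $\exp(tQ)$ and $\exp(2tQ)$. Expanding in the basis gives

$$S(t):=\sum_{y=1}^3\big(|\hat a_y|^2\langle\hat b_y,\mathbf 1\rangle-\langle\hat a_y,\hat b_y\rangle\langle\hat a_y,\mathbf 1\rangle\big)=\sum_{i\ne j}x_i^2x_j(x_j-x_i)\langle\varphi_i^2,\varphi_j\rangle\langle\varphi_j,\mathbf 1\rangle.$$

Hence $S(t)/(x_1^3x_2)\to-\langle\varphi_1^2,\varphi_2\rangle\langle\varphi_2,\mathbf 1\rangle<0$. Fix $t$ with $S(t)<0$.

For $0<\varepsilon<1/3$, define $R$ on three special colors and $J\ge2$ ordinary colors as follows.

- The block of $R$ on the special colors is $Q$.
- Special color $i$ changes to each ordinary color at rate $k_i/J$.
- Each ordinary color changes to special color $i$ at rate $\varepsilon k_i/(1-3\varepsilon)$, and to each other ordinary color at rate 1.

This $R$ is irreducible and reversible. Its equilibrium distribution gives mass $\varepsilon$ to each special color and $(1-3\varepsilon)/J$ to each ordinary color. Merging the ordinary colors gives a four-state Markov chain that does not depend on $J$.

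From any starting color $y$, the ordinary colors other than $y$ are equally likely at each time. The difference of the indicator vectors of two ordinary colors is an eigenvector of $R$ with eigenvalue at most $-J$. So every ordinary coordinate of $a_y$, $b_y$ and $\pi$ is at most $1/(J-1)+e^{-Jt}$. As $J\to\infty$, these coordinates therefore make a vanishing contribution to each inner product in (12), uniformly in $y$.

After taking this limit, let $\varepsilon\to0$. For ordinary $y$, the special coordinates of $a_y$ and $b_y$ are $O(\varepsilon)$, so these $y$ contribute $O(\varepsilon^4)$ in total. For special $y$, those coordinates tend to $\hat a_y$ and $\hat b_y$. Thus

$$\lim_{\varepsilon\to0}\ \varepsilon^{-2}\lim_{J\to\infty}\Delta_\infty=S(t)<0.$$

Choose $\varepsilon$ small, then $J$ large, and then the height of the root large. This gives $\Delta<0$. □

## 4 Conclusion

The probabilities of the constant patterns control the upper tail of the Fitch length under any Markov model in which they are positive. With transitive symmetry, the single number $P[0]$ controls every tail, and the resulting Poisson bound is optimal over all trees.

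Two questions remain open here. For the general model we have not determined the best bound when $k<\lambda+1$, where Theorem 3(3) shows that the Poisson bound can fail. Also, the example in Theorem 5(2) uses many colors. It does not decide whether parsimony is consistent on four taxa under a clock for every reversible nucleotide model.
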